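# Few Pseudo-Signals, Arbitrary Collinearity: Best Subset Accuracy without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The One Covariate at a Time Multiple Testing (OCMT) procedure assumes that only a few of the $n$ covariates, the pseudo-signals, are related to the $k$ signals. The remaining noise variables may be strongly related to each other. This paper asks what that premise delivers with no condition on eigenvalues or net effects.

Let $K$ bound the number of signals and pseudo-signals, and let $T$ be the sample size. Suppose that the signals are independent of the noise variables, that the errors are independent of the covariates, that signals and errors are homoskedastic sub-Gaussian martingale differences, and that $k^2\ln n=o(T)$. We give a procedure that uses $O(n^2(4K)^{k-2})$ small regressions and attains the $k\ln n/T$ prediction rate of best subset selection, whatever the covariance matrix and the coefficients. It selects the true model under the separation condition used for best subset selection.

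If the assumptions on the signals also cover the pseudo-signals, the procedure finds the exact global minimum of the information criterion with probability tending to one. A pseudo-true model can then be selected in fully polynomial time, provided that $kK\ln n=o(T)$ and the signals are strong enough. If they do not, the same task requires time $K^{\Omega(k)}$ under the randomised exponential time hypothesis.

## 1 Introduction

Best subset selection is the statistical benchmark for sparse regression. With $k$ signals among $n$ covariates and $T$ observations, its in-sample prediction error is of order $k\ln n/T$ however collinear the covariates are (Foster and George (1994), Raskutti, Wainwright, and Yu (2011)). It selects the true model once omitting a signal causes a sufficient loss of fit (Shen, Pan, and Zhu (2012), Guo, Zhu, and Fan (2020)). But for fixed $k$ it examines on the order of $n^k$ models, and the problem is hard in the worst case (Natarajan (1995), Gupte and Vaikuntanathan (2021)). Fast methods are sensitive to collinearity. For example, the Lasso, and local minima under nonconvex penalties, can have prediction error of order $T^{-1/2}$ (Zhang, Wainwright, and Jordan (2017)).

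Chudik, Kapetanios, and Pesaran (2016, 2018), henceforth CKP, base their OCMT procedure on an unusual restriction. They leave the covariance matrix of the noise variables free, and require only that few covariates be related to the signals. Their theory also needs the signals to have detectable net effects, possibly after conditioning on earlier selections. This fails when the signals are nearly collinear. The refinement by Kapetanios, Sarafidis, and Ventouri (2026) likewise assumes eigenvalue bounds.

We ask whether the scarcity of pseudo-signals is enough by itself to avoid exhaustive search. For independent noise variables, sub-Gaussian signals and errors, and $k^2\ln n=o(T)$, the answer is yes. All but two of the $k$ factors of $n$ in the cost can be replaced by $4K$, and the prediction and selection guarantees above are retained. Apart from independence conditions, nothing is assumed about the distribution of the pseudo-signals or the noise variables. The number of pseudo-signals may exceed $T$.

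CKP also assume that the noise variables are independent of the pseudo-signals. This turns out to mark a computational boundary. With it, and with sub-Gaussian pseudo-signals, enough observations and strong enough signals, a pseudo-true model can be found in time polynomial in all parameters. Without it, an exponent of $K$ proportional to $k$ is unavoidable, unless the randomised exponential time hypothesis fails.

The closest earlier work is Bühlmann, Rütimann, van de Geer, and Zhang (2013). They cluster covariates by canonical correlations and show that weakly correlated clusters form a well-conditioned group design. We use both ideas. Their analysis needs a partition of all the covariates into weakly correlated groups of small rank, which need not exist here. Graphlet screening (Jin, Zhang, and Zhang (2014)) searches connected sets in a sparse graph of pairwise correlations, under eigenvalue conditions. Section 2 shows why pairwise correlations do not suffice without those conditions.

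Other algorithms exploit a known pattern of zeros (Das and Kempe (2008), Del Pia, Dey, and Weismantel (2020)) or a randomly located set of signals (Chandrasekaran, Meka, and Stavropoulos (2025)). Kelner, Koehler, Meka, and Rohatgi (2023, 2024) allow a few outlying eigenvalues or a few latent factors. For a general covariance matrix, the exponent of $n$ in their running time remains close to $k$. To our knowledge, no earlier method attains the best subset rate under the CKP restriction with an exponent of $n$ that is free of $k$. The new device is a recursive quota on the number of groups with which a candidate group may be correlated. It is in the spirit of the high-degree rule in parameterised algorithms (Buss and Goldsmith (1993)).

Section 2 sets out the problem and Section 3 describes the procedure. Section 4 states the results and Section 5 concludes. Proofs are given in the Appendix.

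## 2 The Variable Selection Problem

Consider the data generating process (DGP)

$$y_t=\alpha+\sum_{i\in S}\beta_ix_{it}+u_t,\qquad t=1,\dots,T,\tag{1}$$

where $S\subseteq\{1,\dots,n\}$ is the unknown set of signals. A second unknown set $R\supseteq S$ contains the signals and the pseudo-signals. Covariates outside $R$ are noise variables. The investigator has bounds $|S|\le k$ and $|R|\le K$, with $2\le k\le K\le n$. Following CKP, a model $A$ is *pseudo-true* if $S\subseteq A\subseteq R$.

Let $\mathrm{RSS}(A)$ be the residual sum of squares from regressing $y_t$ on a constant and the covariates in $A$. Best subset selection minimises

$$Q(A)=T\ln \mathrm{RSS}(A)+\lambda|A|\tag{2}$$

over all $A$ with $|A|\le k$.

To see the difficulty, let $f_1,f_2,g,h,u$ be independent standard normal variables, and set

$$x_1=f_1,\quad x_2=f_1+\eta g,\quad x_3=f_2,\quad x_4=f_2+\eta g+\eta^2h,$$

$$y=\eta^{-2}(x_1-x_2-x_3+x_4)+u=h+u.$$

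The four signals explain half the variance of $y$, but any three explain only $O(\eta^2)$. Each correlation between a member of $\{x_1,x_2\}$ and a member of $\{x_3,x_4\}$ is at most $\eta^2$. For $\eta=1/T$, these correlations and all the net effects are far below sampling error. Yet the largest *canonical* correlation between the two pairs is almost one.

This suggests building groups of covariates out of smaller groups. Two obstacles arise. If the noise variables share a common factor, on the order of $n^k$ groups can be built. And if correlated groups are simply merged, the pseudo-signals can join the signals to the noise variables.

**Notation.** Data vectors in $\mathbb R^T$ are in deviations from their sample means unless stated otherwise, and $X$ is the $T\times n$ matrix of covariates. For a set $A$ of variables, $V_A$ is their span, $P_A$ is the orthogonal projection on $V_A$, and $M_A=I-P_A$. The largest sample canonical correlation between $A$ and $B$ is the operator norm $\rho(A,B)=\|P_AP_B\|$. Generic positive constants are denoted by $C$, and $\ln0=-\infty$.

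## 3 A Multiple Testing Approach for Groups of Covariates

Fix a critical value $c>0$. Two disjoint nonempty sets $A$ and $B$ are *linked* if

$$T\rho(A,B)^2>c\,(|A|+|B|).\tag{3}$$

Define

$$D_1=1,\qquad D_s=K\sum_{a=1}^{s-1}D_aD_{s-a}\quad(s\ge2).\tag{4}$$

Then $D_s/K^{s-1}$ is the $(s-1)$th Catalan number, so $D_s\le K(4K)^{s-2}$ for $s\ge2$.

The *shortlist procedure* has three steps.

**Step 1 (groups).** Let $\mathcal G_1$ consist of the $n$ singletons. For $s=2,\dots,k$, let $\mathcal G_s$ consist of all unions $A\cup B$ of linked sets $A\in\mathcal G_a$ and $B\in\mathcal G_b$, with $a+b=s$, such that

- $A$ is linked to at most $KD_b$ members of $\mathcal G_b$, and
- $B$ is linked to at most $KD_a$ members of $\mathcal G_a$.

Members of these families are called groups. Groups may overlap.

**Step 2 (shortlist).** Start from $\mathcal L_0=\{\emptyset\}$. For $a=0,\dots,k-1$, each $A\in\mathcal L_a$ and each $1\le b\le k-a$, rank the groups $B\in\mathcal G_b$ that are disjoint from $A$ by the score $\|P_BM_Ay\|$. For the $KD_b$ highest ranked groups, or all of them if there are fewer, put $A\cup B$ in $\mathcal L_{a+b}$. Ties are broken arbitrarily.

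**Step 3 (selection).** Let $\hat S$ minimise $Q$ over the shortlist $\mathcal L_0\cup\dots\cup\mathcal L_k$. Let $\tilde\beta$ be a least squares estimator on $\hat S$, with zeros elsewhere.

Call a vector process *sub-Gaussian with constant $\kappa$* if, after subtracting a constant mean, it satisfies

$$E(z_tz_t'\mid\mathcal F_{t-1})=\Gamma,\qquad E(e^{h'z_t}\mid\mathcal F_{t-1})\le e^{\kappa h'\Gamma h/2}\quad\text{for all }h,$$

where $\mathcal F_t$ is its natural filtration. The non-random matrix $\Gamma$ is arbitrary and may be singular. The centred process is then a martingale difference. The property is preserved by linear maps and by stacking independent processes. Independent, identically distributed Gaussian vectors have it with $\kappa=1$.

**Assumption 1.** The errors have mean zero and variance $\sigma^2>0$, are sub-Gaussian with constant $\kappa$, and are independent of the matrix of covariates.

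**Assumption 2.** The vector of signals is sub-Gaussian with constant $\kappa$. The matrix of signals is independent of the matrix of noise variables.

**Assumption 3.** Assumption 2 holds with the signals and pseudo-signals together in place of the signals.

**Remark 1.** The independence in Assumption 3 is the joint form of that in Assumption 4 of CKP (2016). Our tail condition is stronger than theirs for the variables it covers, since it applies to all their linear combinations. The noise variables are free to have unit roots, common factors, exact collinearities or infinite moments.

**Remark 2.** In asymptotic statements $n,T\to\infty$, and we set

$$c=\lambda=2\delta\ln n,\qquad\delta>\kappa.\tag{5}$$

To first order this is the square of the OCMT critical value $c_p(n)$. Only $\delta$ and $\kappa$ are held fixed. Everything else may vary with $T$, so the results are uniform over coefficients and covariance matrices.

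## 4 Theoretical Results

### 4.1 The cost and the content of the shortlist

The first result is deterministic. Say that a set $E$ is *isolated by* $W$ if $E\subseteq W$, $|W|\le K$, and no subset of $E$ is linked to a set of at most $k$ covariates outside $W$.

**Theorem 1.** *For any data and any $c,\lambda>0$, the following hold.*

*(a) The shortlist has at most $(4K)^k$ members. The procedure computes $O(n^2(4K)^{k-2})$ canonical correlations and regressions, each involving at most $k$ covariates. The implied constant is absolute.*

*(b) Suppose $\varepsilon=(2ck^2/T)^{1/2}<1/2$. Let $E$ have at most $k$ elements and be isolated by $W$. Suppose its residual $w=M_Ey$ satisfies*

$$T\|P_Bw\|^2\le(1-2\varepsilon)^2\lambda|B|\,\|w\|^2\tag{6}$$

*for every $B$ with $B\cap W=\emptyset$ and $|B|\le k$. Then the shortlist contains a subset $A$ of $E$ with $Q(A)\le Q(E)$.*

**Proof.** See Appendix A.1.1. ∎

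Condition (6) says that no small set outside $W$ is significant for the residual of $E$.

**Remark 3.** Isolation does not require zero correlations. Take $c=T/(32k^2)$ and an integer $\phi\ge1$. Suppose that any set of at most $32\phi k^3+k$ covariates outside $E$ has a Gram matrix with condition number at most $\phi$. Choose disjoint sets $B_1,B_2,\dots$ outside $E$, each of size at most $k$ and linked to a subset of $E$, for as long as possible. While their total size is at most $32\phi k^3+k$,

$$\frac cT\sum_j|B_j|\le\sum_j\rho(E,B_j)^2\le\mathrm{tr}\Big(P_E\sum_jP_{B_j}\Big)\le\phi k.$$

By induction the total size never exceeds $32\phi k^3$. So $E$ is isolated by its union with the $B_j$ whenever $K\ge k+32\phi k^3$. Theorem 1 therefore also covers well-conditioned designs.

### 4.2 Prediction error and the selection of the true model

Under Assumption 2, the set $S$ is isolated by $R$ with probability tending to one. This leads to the main statistical result.

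**Theorem 2.** *Consider DGP (1). Suppose that Assumptions 1 and 2 hold, that $c$ and $\lambda$ are given by (5), and that $k^2\ln n=o(T)$. There is a constant $C_0$, depending only on $\delta$ and $\kappa$, such that the following hold with probability tending to one.*

*(a) $Q(\hat S)\le Q(S)$. In particular, $\hat S=S$ whenever $S$ is the unique solution of best subset selection.*

*(b) $T^{-1}\|X(\tilde\beta-\beta)\|^2\le C_0\sigma^2k\ln n/T$.*

*(c) $\hat S=S$ whenever*

$$\|M_AX\beta\|^2>C_0\sigma^2|S\setminus A|\ln n\quad\text{for all }A\not\supseteq S\text{ with }|A|\le k.\tag{7}$$

**Proof.** See Appendix A.1.2. ∎

**Remark 4.** The bound $K$ affects only the cost. The rate in (b) is minimax when $\ln(n/k)$ is of order $\ln n$ (Raskutti, Wainwright, and Yu (2011)). Up to its constant, (7) is the separation condition of Shen, Pan, and Zhu (2012). Unlike OCMT, the procedure discards the pseudo-signals when (7) holds.

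### 4.3 Exact minimisation of the criterion

When some signals are weak or have close substitutes, best subset selection need not return $S$. Under Assumption 3 the procedure matches it in these cases too.

**Theorem 3.** *Suppose that the conditions of Theorem 2 and Assumption 3 hold. Then, for any coefficients,*

$$\Pr\Big(Q(\hat S)=\min_{|A|\le k}Q(A)\ \text{ and }\ \hat S\subseteq R\Big)\to1.$$

**Proof.** See Appendix A.1.3. ∎

### 4.4 Choosing a pseudo-true model in polynomial time

If a pseudo-true model is enough, Assumption 3 permits a simpler method. Start from the partition of the $n+1$ variables $y,x_1,\dots,x_n$ into singletons. While two parts are linked, merge them, in any order. Let $\check S$ be the set of covariates in the final part containing $y$, and let $\check\beta$ be a least squares estimator on $\check S$.

This *merging procedure* is the agglomeration of Bühlmann et al. (2013), with $y$ included and with the size-dependent threshold (3). It does not use $k$ or $K$. It computes at most $n^2$ canonical correlations, since only the new part must be retested after a merger. Its cost is therefore polynomial in $n$ and $T$.

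**Theorem 4.** *Consider DGP (1). Suppose that Assumptions 1 and 3 hold, that $c$ is given by (5), and that $kK\ln n=o(T)$. There is a constant $C_1$, depending only on $\delta$ and $\kappa$, such that with probability tending to one $\check S\subseteq R$ and*

$$\|X(\check\beta-\beta)\|^2\le C_1\sigma^2kK\ln n.$$

*On this event $\check S$ is pseudo-true whenever*

$$\min_{i\in S}\|M_{R\setminus\{i\}}X\beta\|^2>C_1\sigma^2kK\ln n.\tag{8}$$

**Proof.** See Appendix A.1.4. ∎

**Remark 5.** For fixed $k$, Theorem 4 allows $K=o(T/\ln n)$. When $K$ is of order $k$, it needs a sample size quadratic in $k$. Kelner et al. (2024) and Buhai, Ding, and Tiegel (2024) give evidence that polynomial-time methods cannot avoid this. We do not prove such a bound.

### 4.5 Dependence between pseudo-signals and noise variables

The randomised exponential time hypothesis (ETH) states that, for some $s>0$, no bounded-error randomised algorithm decides 3-SAT on $m$ variables in time $O(2^{sm})$.

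**Theorem 5.** *Assume the randomised ETH. There is $\gamma>0$ such that the following holds for every sufficiently large even $k$. For any randomised algorithm with running time $O((nT)^{\gamma k})$, there is a sequence of DGPs with integer-valued data such that:*

*(i) Assumptions 1 and 2 hold with $\kappa=\sigma=1$, and $\beta_i=\pm1$ on $S$;*

*(ii) $n\le2K$, $T\le K^5$ and $kK\ln n=o(T)$;*

*(iii) conditions (7) and (8) hold with probability tending to one;*

*(iv) the algorithm returns a pseudo-true model with probability less than $2/3$.*

**Proof.** See Appendix A.1.5. ∎

So, under this hypothesis, no polynomial-time method has the guarantee of Theorem 4 when Assumption 3 is weakened to Assumption 2. Nor can the cost in Theorem 1 be reduced to $f(k)(nT)^{O(1)}K^{o(k)}$, for any function $f$, while keeping Theorem 2(c).

**Remark 6.** Isolation has to be defined through sets of covariates. Multiply each $z_{jt}$ in the proof of Theorem 5 by $T$. Every non-signal covariate then has a population $R^2$ of $o(1/T)$ on the signals. The same proof shows that $S$ still cannot be found in time $O((nT)^{\gamma k})$.

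## 5 Conclusion

The assumption of few pseudo-signals was introduced to keep the model selected by OCMT small. Under the conditions of this paper it also makes best subset accuracy computable without any eigenvalue condition, at a cost quadratic in $n$ for fixed $k$ and $K$. Three questions remain open: whether the cost can be made nearly linear in $n$, whether latent factors shared by signals and noise variables can be allowed together with arbitrary collinearity, and how the procedures behave in small samples.

## A Appendix

Throughout we normalise $\sigma=1$. In the asymptotic arguments we fix $\delta'\in(\kappa,\delta)$ and put $\nu=2\delta'\ln n$, so that $\nu/\lambda$ is a constant less than one.

### A.1 Proof of theorems

#### A.1.1 Proof of Theorem 1

We first show by induction that

$$\text{each covariate belongs to at most }D_s\text{ members of }\mathcal G_s.\tag{A.1}$$

This is clear for $s=1$. Write a member of $\mathcal G_s$ containing $i$ as $A\cup B$, as in Step 1, with $i\in A$ and $|A|=a$. There are at most $D_a$ choices of $A$. By the quota on $A$, there are then at most $KD_{s-a}$ choices of $B$. Summing over $a$ gives (A.1).

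**Part (a).** By (A.1), $|\mathcal G_s|\le nD_s$. Also $|\mathcal L_s|\le\sum_{b=1}^s|\mathcal L_{s-b}|KD_b$, so $|\mathcal L_s|\le D_{s+1}$ by induction. The shortlist therefore has at most $1+\sum_{s=1}^kK(4K)^{s-1}\le(4K)^k$ members.

Building $\mathcal G_s$ takes at most $n^2D_s/K\le n^2(4K)^{s-2}$ tests of (3). Building $\mathcal L_s$ takes at most $nD_{s+1}/K\le n(4K)^{s-1}$ scores. Summing over $s\le k$ and using $K\le n$ proves (a).

**Part (b).** The case $E=\emptyset$ is trivial. By (A.1),

$$\text{at most }KD_b\text{ members of }\mathcal G_b\text{ meet }W.\tag{A.2}$$

Any group linked to a subset of $E$ meets $W$, by isolation. So groups contained in $E$ always satisfy the quotas of Step 1, and the union of two linked groups contained in $E$ is a group. Start from the singletons of $E$ and merge linked parts for as long as possible. This partitions $E$ into groups $E_1,\dots,E_m$, no two of which are linked.

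Among shortlisted models that are unions of some of the $E_j$, let $A$ be maximal. One exists because $\emptyset$ is shortlisted. If $A=E$ we are done. Otherwise let $J$ index the parts outside $A$, and put $d=|E\setminus A|$.

For $j\in J$, the set $A\cup E_j$ is not shortlisted. Hence $KD_{|E_j|}$ other groups of size $|E_j|$ score at least as highly as $E_j$ in Step 2. Since $E_j$ itself meets $W$, (A.2) shows that one of them, say $B_j$, is disjoint from $W$.

Write $M_Ay=g+w$, where $g=(P_E-P_A)y\in V_E$. We have $P_{E_j}w=0$ for all $j$, and $P_{E_j}g=0$ for $j\notin J$. Lemma 1 and the choice of $B_j$ give

$$(1-\varepsilon)\|g\|\le\Big(\sum_{j\in J}\|P_{E_j}g\|^2\Big)^{1/2}\le\Big(\sum_{j\in J}\|P_{B_j}(g+w)\|^2\Big)^{1/2}.$$

By isolation,

$$\sum_{j\in J}\rho(E,B_j)^2\le\frac cT\sum_{j\in J}(k+|B_j|)\le\frac{c(k^2+k)}T\le\varepsilon^2.$$

Minkowski's inequality and (6) now yield

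$$(1-\varepsilon)\|g\|\le\varepsilon\|g\|+(1-2\varepsilon)(\lambda d/T)^{1/2}\|w\|.$$

Thus $\|g\|^2\le\lambda d\|w\|^2/T$, and

$$\mathrm{RSS}(A)=\|w\|^2+\|g\|^2\le\mathrm{RSS}(E)\,e^{\lambda d/T}.$$

This is $Q(A)\le Q(E)$. ∎

#### A.1.2 Proof of Theorem 2

By Lemma 5, applied to the signals with $\ell=k$, the set $S$ is isolated by $R$ with probability tending to one. Work on this event and on that of Lemma 4.

Here $w=M_Sy=M_Su$, and $\|w\|^2=\|u\|^2-\|P_Su\|^2=T(1+o(1))$. By (A.7),

$$\|P_Bw\|^2\le\|P_{S\cup B}w\|^2=\|(P_{S\cup B}-P_S)u\|^2\le\nu|B|.$$

Since $\varepsilon\to0$ and $\nu/\lambda<1$, condition (6) holds for large $T$. Theorem 1(b) gives (a).

Now apply Lemma 6 with $A=\hat S$. Its third conclusion is (b). Its second conclusion contradicts (7), for $C_0$ large enough, unless $S\subseteq\hat S$. In that case its first conclusion gives $\hat S=S$. ∎

#### A.1.3 Proof of Theorem 3

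Work on the events of Lemma 4 and of Lemma 5, the latter applied to $R$ with $\ell=2k$. Every subset of $R$ with at most $k$ elements is then isolated by $R$.

Put $h_A=X\beta-P_Ay\in V_{A\cup S}$, so that $M_Ay=u+h_A$. Let $A\subseteq R$ and let $B$ be a set of noise variables, both of size at most $k$. Then $\rho(A\cup S,B)^2\le3k\lambda/T$, and (A.6) gives

$$\|P_BM_Ay\|\le(\nu|B|)^{1/2}+(3k\lambda/T)^{1/2}\|h_A\|.\tag{A.3}$$

Let $E$ be any minimiser of $Q$ over sets of size at most $k$. Since $Q(E)\le Q(S)$, Lemma 6 gives $\|h_E\|^2\le Ck\lambda$. As $k^2\lambda=o(T)$, it follows that

$$\mathrm{RSS}(E)=T(1+o(1)),\qquad(3k\lambda/T)^{1/2}\|h_E\|=o(\lambda^{1/2}).\tag{A.4}$$

Suppose $B=E\setminus R$ is nonempty. Put $A=E\cap R$ and

$$G=\mathrm{RSS}(A)-\mathrm{RSS}(E)=\|h_A-h_E\|^2.$$

Lemma 2 and (A.3) give

$$(1-3k\lambda/T)^{1/2}G^{1/2}\le(\nu|B|)^{1/2}+(3k\lambda/T)^{1/2}\big(\|h_E\|+G^{1/2}\big).$$

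By (A.4), $G\le(1+o(1))\nu|B|$. Therefore

$$Q(A)-Q(E)\le\frac{TG}{\mathrm{RSS}(E)}-\lambda|B|<0$$

for large $T$, a contradiction. So every minimiser is contained in $R$.

In particular, $E$ is isolated by $R$. Applying (A.3) with $A=E$, and using (A.4), shows that (6) holds for large $T$. Theorem 1(b) gives $Q(\hat S)\le Q(E)$. Thus $\hat S$ is a minimiser, and so it too lies in $R$. ∎

#### A.1.4 Proof of Theorem 4

The variables in $R\cup\{y\}$ are jointly sub-Gaussian and independent of the noise variables. By Lemma 5 with $\ell=K+1$, with probability tending to one no subset of them is linked to a set of noise variables. On this event no merger mixes the two kinds, so $\check S\subseteq R$. Work also on the event of Lemma 4.

Let $E_0=\check S\cup\{y\}$. Let $E_1,\dots,E_m$ be the other final parts that contain a signal, and let $U$ be their union. Then $m\le k$, these $m+1$ parts have total size at most $K+1$, and no two are linked. Put $\varepsilon_*^2=4kK\lambda/T=o(1)$.

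Take $v_0\in V_{E_0}$ and $v=\sum_{j\ge1}v_j$ with $v_j\in V_{E_j}$. By the Cauchy–Schwarz inequality and Lemma 1,

$$|v_0'v|\le\|v_0\|\Big(\sum_{j\ge1}\rho(E_0,E_j)^2\Big)^{1/2}\Big(\sum_{j\ge1}\|v_j\|^2\Big)^{1/2}\le\frac{\varepsilon_*\|v_0\|\|v\|}{(1-\varepsilon_*)^{1/2}}.$$

So $\rho(E_0,U)^2\le2\varepsilon_*^2$ for large $T$.

Put $G=\mathrm{RSS}(\check S)-\mathrm{RSS}(\check S\cup U)$. Since $M_{\check S}y\in V_{E_0}$, Lemma 2 gives $G\le3\varepsilon_*^2\mathrm{RSS}(\check S)$. Since $S\subseteq\check S\cup U$, it follows that

$$G\le4\varepsilon_*^2\mathrm{RSS}(\check S\cup U)\le4\varepsilon_*^2\|u\|^2\le32kK\lambda.$$

Moreover,

$$(P_{\check S\cup U}-P_{\check S})y=M_{\check S}X\beta+(P_{\check S\cup U}-P_{\check S})u.$$

Hence $\|M_{\check S}X\beta\|\le G^{1/2}+\|P_Ru\|$, where $\|P_Ru\|^2\le\nu K$. Therefore

$$\|X(\check\beta-\beta)\|^2=\|M_{\check S}X\beta\|^2+\|P_{\check S}u\|^2\le C_1kK\ln n.$$

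If a signal $i$ is omitted, then $\check S\subseteq R\setminus\{i\}$ and $\|M_{\check S}X\beta\|\ge\|M_{R\setminus\{i\}}X\beta\|$. This contradicts (8). ∎

#### A.1.5 Proof of Theorem 5

**A hard problem.** We use two published results.

- If satisfiability of 3-CNF formulas with at most one solution can be decided in randomised time $O(2^{sm})$ for every $s>0$, then so can 3-SAT (Calabro, Impagliazzo, Kabanets, and Paturi (2008)).
- For every $s>0$, a 3-CNF formula on $m$ variables can be written, in time $2^{sm}\mathrm{poly}(m)$, as a disjunction of at most $2^{sm}$ 3-CNF formulas on the same variables, each with at most $C(s)m$ clauses (Impagliazzo, Paturi, and Zane (2001)).

A clause holds exactly when the sum of its literals equals $1+\omega+2\omega'$ for some binary $\omega,\omega'$, which are then unique. Consider systems $F\zeta=f$ in $m$ binary unknowns, with at most $m$ equations, bounded integer entries and at most one solution. By the two results, the randomised ETH gives $s>0$ such that solvability of these systems cannot be decided in randomised time $O(2^{sm})$.

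**The DGP.** Let $k=2q$. By adding unknowns constrained to be zero, assume that $q$ divides $m$. Split the unknowns into $q$ equal blocks, with corresponding column blocks $F_1,\dots,F_q$. For each block $l$ and each binary assignment $\zeta_l$ to it, form the vector $(F_l\zeta_l,e_l)$, where $e_l$ is the $l$th unit vector of $\mathbb R^q$.

Call these vectors $a_1,\dots,a_N$, where $N=q2^{m/q}$. Their norms are at most $\Lambda=O(m)$. Put $a_0=(f,1,\dots,1)$. Solutions of the system correspond to choices of one $a_j$ from each block with sum $a_0$.

Let the entries of $\xi_t$, and all $z_{jt}$ and $u_t$, be independent random signs. Generate $T=N^5$ observations of

$$y_t=a_0'\xi_t+u_t$$

and of the $n=2N$ covariates

$$x_{jt}=a_j'\xi_t+z_{jt}\quad\text{and}\quad z_{jt},\qquad j=1,\dots,N.$$

Suppose the system has a solution, corresponding to the index set $J_0$. Then $y_t=\sum_{j\in J_0}(x_{jt}-z_{jt})+u_t$. The signals are $x_j$ and $z_j$ for $j\in J_0$. The other $x_j$ are pseudo-signals. The other $z_j$ are independent of the signals and are the noise variables. With $K=N+q$, properties (i) and (ii) hold.

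**Separation.** Let $A\not\supseteq S$ be a set of covariates, and suppose that $J=\{j:x_j,z_j\in A\}$ has at most $q$ elements. This covers the sets in both (7) and (8). Suppose a linear combination of the covariates in $A$, with coefficient $p_j$ on $x_j$, is at population $L^2$ distance $\eta$ from $a_0'\xi_t$.

The $z_j$ components show that $\sum_{j\notin J}p_j^2\le\eta^2$. Hence

$$\Big\|\sum_{j\in J}p_ja_j-a_0\Big\|\le\eta':=\eta(1+\Lambda\sqrt N).$$

Suppose $\eta'(1+q\Lambda)<1$. The last $q$ coordinates force $J$ to contain exactly one index from each block, with $|p_j-1|\le\eta'$. The integer vector $\sum_{j\in J}a_j-a_0$ then has norm less than one, so it is zero. By uniqueness $J=J_0$, which contradicts $A\not\supseteq S$. Thus $\eta\ge1/N$ for large $m$.

The vector $(\xi_t,z_{1t},\dots,z_{Nt})$ has dimension at most $2N$. By Chebyshev's inequality applied entrywise, its sample covariance matrix converges to the identity in Frobenius norm. So, with probability tending to one, $\|M_AX\beta\|^2\ge T/(2N^2)=N^3/2$ for all such $A$. This proves (iii).

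**The reduction.** A pseudo-true model contains $z_j$ exactly when $j\in J_0$, so it reveals the solution. Suppose an algorithm with running time $O((nT)^{\gamma k})$ returned such a model with probability at least $2/3$ on all sufficiently large solvable instances. We could decide solvability by generating the data, running the algorithm up to its time bound, and checking the proposed solution.

This takes time $O(2^{12\gamma m}+2^{7m/q})$. For $\gamma=s/12$ and $q\ge7/s$, that contradicts the choice of $s$. The algorithm therefore fails on an infinite sequence of solvable instances, which gives (iv). ∎

### A.2 Lemmas

**Lemma 1.** *Let $E_1,\dots,E_m$ be disjoint sets of total size $s$, no two of which are linked. Suppose $0<\varepsilon<1$ and $2c(m-1)s/T\le\varepsilon^2$. Then $\sum_{i\ne j}\rho(E_i,E_j)^2\le\varepsilon^2$. For $v_j\in V_{E_j}$ and $v=\sum_jv_j$,*

$$\|v\|^2\ge(1-\varepsilon)\sum_j\|v_j\|^2,\qquad\sum_j\|P_{E_j}v\|^2\ge(1-\varepsilon)\|v\|^2.$$

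**Proof.** The first claim follows by summing the negation of (3) over $i\ne j$. By the Cauchy–Schwarz inequality, $|\sum_{i\ne j}v_i'v_j|\le\varepsilon\sum_j\|v_j\|^2$, which gives the second. The third follows from the second and

$$\|v\|^2=\sum_jv_j'P_{E_j}v\le\Big(\sum_j\|v_j\|^2\Big)^{1/2}\Big(\sum_j\|P_{E_j}v\|^2\Big)^{1/2}.\qquad∎$$

**Lemma 2.** *If $\rho(A,B)<1$, then*

$$\mathrm{RSS}(A)-\mathrm{RSS}(A\cup B)\le\frac{\|P_BM_Ay\|^2}{1-\rho(A,B)^2}.$$

**Proof.** If $V_B=\{0\}$, both sides vanish. Otherwise the left side is the supremum of $(v'M_Ay)^2/\|M_Av\|^2$ over unit vectors $v\in V_B$. The numerator is at most $\|P_BM_Ay\|^2$ and the denominator is at least $1-\rho(A,B)^2$. ∎

**Lemma 3.** *Let $v\in\mathbb R^T$ contain the uncentred observations of a scalar sub-Gaussian process with mean zero, variance one and constant $\kappa$. Let $\Pi$ be a non-random orthogonal projection of rank at most $b$. For $\theta,\eta\in(0,1)$ and $x>0$,*

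$$\Pr(\|\Pi v\|^2>x)\le(1-\theta)^{-b/2}e^{-\theta x/(2\kappa)},\qquad\Pr\big(\big|\|v\|^2/T-1\big|>\eta\big)\le2e^{-CT},\tag{A.5}$$

*where $C$ depends only on $\kappa$ and $\eta$.*

**Proof.** Iterated conditioning gives $Ee^{h'v}\le e^{\kappa\|h\|^2/2}$. With $g$ an independent standard normal vector,

$$Ee^{\theta\|\Pi v\|^2/(2\kappa)}=Ee^{(\theta/\kappa)^{1/2}g'\Pi v}\le Ee^{\theta\|\Pi g\|^2/2}\le(1-\theta)^{-b/2}.$$

Markov's inequality gives the first bound. This is the argument of Hsu, Kakade, and Zhang (2012).

Given the past, $v_t^2-1$ is centred and sub-exponential. Its conditional moment generating function at $s$ is therefore at most $e^{C's^2}$ for $|s|\le1/C'$, where $C'$ depends only on $\kappa$ (Vershynin (2018), Section 2.7). Iterated conditioning and Markov's inequality give the second bound. ∎

**Lemma 4.** *Under Assumption 1, there is an event of probability tending to one on which $\|u\|^2=T(1+o(1))$ and, for all sets $A$ and $B$ of covariates,*

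$$\|P_Bu\|^2\le\nu|B|,\tag{A.6}$$

$$\|(P_{S\cup B}-P_S)u\|^2\le\nu|B|,\tag{A.7}$$

$$(u'M_AX\beta)^2\le\nu\,|A\triangle S|\,\|M_AX\beta\|^2.\tag{A.8}$$

**Proof.** Condition on $X$. Each display concerns one projection, of rank at most $|B|$, for each nonempty set $B$. In (A.8), take $B=A\triangle S$ and project on $M_AX\beta$. Centring $u$ does not affect these projections.

Choose $\theta<1$ with $\theta\delta'>\kappa$. By (A.5), each display fails with probability at most

$$\sum_{b\ge1}\big[(1-\theta)^{-1/2}n^{1-\theta\delta'/\kappa}\big]^b\to0.$$

The claim about $\|u\|^2$ follows from both parts of (A.5), taking $\Pi$ to be the projection on the constant vector. ∎

**Lemma 5.** *Let $\mathcal Z$ be a set of at most $n+1$ variables that are jointly sub-Gaussian with constant $\kappa$ and independent of the noise variables. Suppose that (5) holds and that $\ell\ln n=o(T)$. Then, with probability tending to one, no subset of $\mathcal Z$ with at most $\ell$ elements is linked to any set of noise variables.*

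**Proof.** Condition on the noise variables. Choose $\theta<1$ and $\eta\le1/4$ such that $\psi=\theta(1-\eta)^3\delta/\kappa>1$.

Fix $A\subseteq\mathcal Z$ with $|A|=a\le\ell$, and let $r\le a$ be the rank of its population covariance matrix. We may assume $r\ge1$. Let $Z$ be the $T\times r$ matrix of observations on linear combinations of these variables, standardised to have population mean zero and identity covariance. Its sample-centred version $\bar Z$ spans $V_A$ almost surely. Lemma 3 applies to $Zh$ for each unit vector $h$.

Take an $\eta$-net of the unit sphere of $\mathbb R^r$ with at most $(3/\eta)^a$ points. For any matrix $H$ we have $\|H\|\le(1-\eta)^{-1}\max\|Hh\|$, and for symmetric $H$ we have $\|H\|\le2\max|h'Hh|$, with maxima over the net (Vershynin (2018), Sections 4.2 and 4.4).

Apply (A.5) on the net to $\|Zh\|^2$ and to the projection of $Zh$ on the constant vector. This shows that the smallest eigenvalue of $\bar Z'\bar Z$ is at least $(1-\eta)T$, except with probability at most $C'(3/\eta)^ae^{-CT}$. There are at most $(n+2)^\ell$ sets $A$, so this holds for all of them with probability tending to one.

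Next let $B$ be a set of $b$ noise variables. Since $P_B\bar Z=P_BZ$, the first bound in (A.5) with $x=(1-\eta)^3c(a+b)$ gives

$$\Pr\big(\|P_B\bar Z\|^2>(1-\eta)c(a+b)\big)\le(3/\eta)^a(1-\theta)^{-b/2}n^{-\psi(a+b)}.$$

There are at most $(n+1)^{a+b}$ pairs with these sizes, and the resulting sum over $a,b\ge1$ tends to zero. Outside these exceptional events, $\rho(A,B)^2\le c(a+b)/T$ for all the pairs. ∎

**Lemma 6.** *Suppose $k\lambda=o(T)$. On the event of Lemma 4, for large $T$, every $A$ with $|A|\le k$ and $Q(A)\le Q(S)$ satisfies*

$$|A\setminus S|\le C|S\setminus A|,\qquad\|M_AX\beta\|^2\le C\lambda|S\setminus A|,\qquad\|P_Ay-X\beta\|^2\le Ck\lambda,$$

*where $C$ depends only on $\delta$ and $\delta'$.*

**Proof.** Put $a=|A\setminus S|$, $d=|S\setminus A|$, $\mu=M_AX\beta$ and $\Delta=\mathrm{RSS}(A)-\mathrm{RSS}(S)$. Since $\mathrm{RSS}(S)=T(1+o(1))$, the inequality $Q(A)\le Q(S)$ gives, uniformly in $A$,

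$$\Delta\le\mathrm{RSS}(S)\big(e^{\lambda(d-a)/T}-1\big)\le\lambda(d-a)+o(1)\lambda(a+d).\tag{A.9}$$

By (A.7), $\Delta\ge\mathrm{RSS}(A\cup S)-\mathrm{RSS}(S)\ge-\nu a$. Since $\nu/\lambda<1$, comparison with (A.9) gives $a\le Cd$.

Next, (A.7) and (A.8) give

$$\Delta=\|\mu\|^2+2u'\mu+\|P_Su\|^2-\|P_Au\|^2\ge\|\mu\|^2-2\|\mu\|\{\nu(a+d)\}^{1/2}-\nu a.$$

Together with (A.9) and $a\le Cd$, this yields $\|\mu\|^2\le C\lambda d$. Finally, $\|P_Ay-X\beta\|^2=\|\mu\|^2+\|P_Au\|^2\le Ck\lambda$ by (A.6). ∎
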